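\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\Abs}{\mathit{Abs}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\mmax}{\mu_{\max}}
\newsavebox{\algbox}
\newenvironment{algo}
 {\begin{center}\begin{lrbox}{\algbox}\begin{minipage}{0.95\textwidth}}
 {\end{minipage}\end{lrbox}\fbox{\usebox{\algbox}}\end{center}}

\begin{document}

\title{An Additive Approximation Scheme for Stochastic Service Placement
with Normal Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A cloud provider that places services with random demands in datacenters of
fixed capacity pays for the demand that overflows. For independent normal
demands, Shabtai, Raz and Shavitt showed that sorting by variance-to-mean ratio
minimizes the expected overflow when services may be split. When they may not,
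the best sorted placement can lose a constant fraction of a service per
datacenter. We make this fraction arbitrarily small. Fix $\eps>0$ and suppose
that each standard deviation lies between $\eps$ times the mean and the mean.
For any number of datacenters with arbitrary capacities, we find in polynomial
time a placement within $\eps W$ of the optimum, where $W$ adds up the largest
mean in each datacenter of an optimal placement. Smaller standard deviations are
allowed at the price of an explicit second error term. Unless
$\mathrm P=\mathrm{NP}$, the running time cannot be polynomial in $1/\eps$, and
the expected overflow has no constant-factor approximation.
\end{abstract}

\section{Introduction}

Cloud services are assigned to datacenters before their demands are known.
Suppose a provider books a fixed amount of some resource in each datacenter and
buys whatever turns out to be missing at a higher price. A placement is then
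judged by its expected total overflow. Shabtai, Raz and Shavitt~\cite{SRS15}
studied the minimization of this quantity for $n$ independent normal demands and
$k$ bins (datacenters), under the name SP-MED.

Their main theorem describes the optimum when services can be split between
bins. One orders the services by variance-to-mean ratio (VMR), orders the bins
by capacity, and gives each bin a consecutive stretch of the list. For
indivisible services they compute the best partition of this \emph{sorted} form
and prove an additive error bound that grows linearly with $k$. No better
analysis can remove this error. There are inputs on which every sorted partition
is $k\mmax/10$ above the optimum, where $\mmax$ is the largest mean of a
service.

We strengthen their result in two ways. Both concern services whose standard
deviation is between $\eps$ times the mean and the mean. First, we prove an
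integral counterpart of the sorting theorem: some \emph{almost sorted} partition
is within $\eps W$ of the integral optimum. Here $W\le k\mmax$ is the sum, over
the bins of an optimal partition, of the largest mean in the bin. Second, for
fixed $\eps$ we find a partition of this quality in polynomial time. The number
of bins is part of the input and the capacities are arbitrary. We need no spare
capacity, and a few services may dominate all the others.

The error is small even in comparison with the random fluctuations of the loads.
Hence, when the ratios of standard deviation to mean lie in a fixed interval
$[\gamma,1]$, we also get a polynomial-time approximation scheme (PTAS) in the
usual multiplicative sense for the expected absolute deviation of the loads from
the capacities.

The upper bound on the standard deviations is implied by the assumption
of~\cite{SRS15} that negative demand is negligible. The lower bound is an
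additional assumption. Our algorithm accepts services that violate it, but they
contribute a second error term, which can exceed the error bound
of~\cite{SRS15}. We treat only expected overflow, and not the two
overflow-probability objectives that~\cite{SRS15} also covers. The exponent in
our running time is large, so the result is about approximability and is not a
practical procedure.

\section{Related work}

Stochastic bin packing asks for few bins that each overflow with small
probability. It goes back to Kleinberg, Rabani and Tardos~\cite{KRT00} and was
developed in~\cite{GI99,LY13}. Wang, Meng and Zhang~\cite{WMZ11} applied it to
virtual machines with normal demands, and Breitgand and Epstein~\cite{BE12}
showed that sorting by VMR solves the fractional version. Partitions that are
consecutive in a ratio had appeared earlier in inventory theory~\cite{COR85}.

The closest work is~\cite{SRS15}, continued in~\cite{SRS18a,SRS18b}. Let $\mu$
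be the total mean. Suppose the spare capacity is $\alpha\mu$, and each service's
vector of shares of the total mean and variance has length at most $L/n$. The
error bound stated in~\cite{SRS15} is then of order $kL\mu/(\alpha n)$. Since
$\mmax\le L\mu/n$, our term $\eps W$ is at most $\eps kL\mu/n$, with $\eps$ at
our disposal and no dependence on $\alpha$. We know of no earlier algorithm for
SP-MED, with $k$ in the input, whose error is an arbitrarily small fraction of
$k\mmax$.

Extensible bin packing adds the total capacity to the overflow.
Levin~\cite{Lev19} gives an efficient PTAS for deterministic items and unequal
bins. Sagnol and Schmidt genannt Waldschmidt~\cite{SS20} obtain the ratio
$1+1/e$ for random items and equal bins. For the overflow itself these results
allow an error proportional to the total capacity, which is far above $W$ when
bins hold many services. Additive approximation schemes were introduced by
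Buchem, Rohwedder, Vredeveld and Wiese~\cite{BRVW21}. For deterministic jobs and
a constant number of distinct target intervals, they meet every target up to
$\eps$ times the largest job; see~\cite{JOS26} for faster schemes. Our guarantee
is of the same kind, but it concerns the total cost of random loads.

We borrow several tools. The two-bin exchange is the valley argument
of~\cite{SRS15}. The rounding is the standard randomized form of the method of
Beck and Fiala~\cite{BF81}. Scanning bins by capacity while remembering a window
of item sizes and a volume of small items is due to Hochbaum and
Shmoys~\cite{HS88}. Sending the load of badly overloaded bins to one designated
bin appears in~\cite{Lev19}.

\section{Unbalancing risk without splitting services: An overview of the
technique}

The risk unbalancing principle of~\cite{SRS15} says that two bins should be
rearranged so that the smaller one gets the services of low VMR. Each such
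exchange may split a service. Repairing the split can cost a constant fraction
of that service, which is exactly the loss we want to avoid.

We therefore start from an optimal integral partition and allow only some
splits. A bin is \emph{fine} if all its services are tiny compared with its
capacity, and \emph{coarse} otherwise. A fine bin may hold a fraction of any of
its services. A coarse bin may hold fractions only of services that are much
smaller still. Two kinds of exchange respect these rules. The first sorts the
fine bins among themselves. The second ensures that a fine bin never lags far
behind, in the sorted list, a coarse bin of smaller capacity. Neither increases
the cost.

We then round once, at random and without bias, so that the first-order effect
of changing the means cancels. What remains is small unless a bin has both a
nearly full load and a standard deviation comparable to one of its services. In
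a fine bin this forces the VMR to double inside the bin. As the fine bins are
sorted, the losses of such bins form a geometric series. We make its largest
term small by setting aside a constant number of \emph{free} bins at the start.

The resulting partition can be built in one pass over the sorted list. At any
moment we need to remember the free bins, one unfinished fine bin, the counts of
a constant number of service classes, and one volume of very small services. A
dynamic program searches all such passes.

\section{Formal treatment}

The input $I$ consists of rational capacities $0<c_1\le\dots\le c_k$ and $n$
independent normal demands with rational means $\mu_i>0$ and variances
$V_i=\sigma_i^2$. We assume $\sigma_i\le\mu_i$ throughout. Put $c=\sum_jc_j$ and
$\mu=\sum_i\mu_i$. For a standard normal $Z$, a real $d$ and $v\ge0$, let
\[
 h(d,v)=\E\,(d+\sqrt v\,Z)^+ .
\]
In a partition $S=(S_1,\dots,S_k)$ of the services, where parts may be empty,
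bin $j$ has mean $m_j=\sum_{i\in S_j}\mu_i$ and variance
$v_j=\sum_{i\in S_j}V_i$. The cost of $S$ is its expected overflow
\[
 \Dev(S)=\sum_j h(m_j-c_j,v_j),
\]
and $\OPT$ is the least cost of a partition.

\subsection{What do we use about the cost function?}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
The following facts are checked in Appendix~\ref{app:h}.

\begin{lemma}\label{lem:h}
The function $h$ is continuous and nondecreasing in both arguments, convex in
$d$, and at least $d^+$. Moreover:
\begin{enumerate}
\item[(a)] $h(d+d',v+v')\le h(d,v)+h(d',v')$.
\item[(b)] $h(d+d',v+v')\le h(d,v)+d'+\sqrt{v'}$ for $d',v'\ge0$.
\item[(c)] $h(d,v)\le d+v^2/d^3$ for $d>0$.
\item[(d)] For $v>0$ the partial derivatives satisfy
\[
 h_{dd}=2h_v=\frac{\phi(d/\sqrt v)}{\sqrt v}\le\frac1{2\max\{|d|,\sqrt v\}} .
\]
\end{enumerate}
\end{lemma}

\subsection{The guarantee}

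We measure the error by two quantities, to which an empty bin contributes zero:
\[
 W(S)=\sum_j\max_{i\in S_j}\mu_i,\qquad
 Q_\eps(S)=\sum_j\Bigl(\sum_{i\in S_j:\ \sigma_i<\eps\mu_i}\mu_i^2\Bigr)^{1/2}.
\]
Note that $\mmax\le W(S)\le k\mmax$.

\begin{theorem}\label{thm:main}
For every rational $\eps\in(0,1)$ there is a deterministic algorithm with
running time $|I|^{\mathrm{poly}(1/\eps)}$ and the following guarantee. Given
any number of bins with arbitrary capacities, and independent normal services
with $\sigma_i\le\mu_i$, it returns a partition $S'$ such that
\[
 \Dev(S')\le \Dev(S)+\eps W(S)+\eps Q_\eps(S)\qquad\text{for every partition }S.
\]
In particular, if $\eps\mu_i\le\sigma_i\le\mu_i$ for all $i$ and $S^*$ is
optimal, then
\[
 \Dev(S')\le\OPT+\eps W(S^*)\le\OPT+\eps k\mmax .
\]
\end{theorem}

The proof is assembled at the end of Section~\ref{sec:general}. To state a
multiplicative consequence, let $X_j$ be the random load of bin $j$. The
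expected unused capacity $\sum_j\E(c_j-X_j)^+$ equals $\Dev(S)+c-\mu$, and so
\[
 \Abs(S):=\sum_j\E|X_j-c_j|=2\Dev(S)+c-\mu .
\]

\begin{corollary}\label{cor:ptas}
Fix rational $\gamma,\eps\in(0,1)$. For independent normal services with
$\gamma\mu_i\le\sigma_i\le\mu_i$, a partition of cost at most
$(1+\eps)\OPT+\eps(c-\mu)/2$ can be found in polynomial time. On these inputs
$\Abs$ has a PTAS, and so does the expected unused capacity when $c\ge\mu$.
\end{corollary}

\begin{proof}
The mean of $X_j$ is a median, so $\E|X_j-c_j|\ge\sqrt{2v_j/\pi}$. Also
$\max_{i\in S_j}\mu_i\le\sqrt{v_j}/\gamma$. Hence
$W(S^*)\le\gamma^{-1}\sqrt{\pi/2}\,\Abs(S^*)$. Apply Theorem~\ref{thm:main} with
accuracy $\eps\gamma/3$. The term $Q$ vanishes, and the error is at most
$\eps\Abs(S^*)/2=\eps\OPT+\eps(c-\mu)/2$. All three claims follow. \qed
\end{proof}

\section{The two bin case}

Let $r_i=V_i/\mu_i$ be the VMR of service $i$. For an integer $N\ge3$, call the
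input \emph{$N$-regular} if
\[
 r_i\le\mu_i\le Nr_i\qquad\text{for all }i.
\]
Until the proof of Theorem~\ref{thm:main} we work with an $N$-regular input, so
all variances are positive. We number the services so that
$r_1\le\dots\le r_n$, and put $r_0=0$.

The \emph{content} of a bin in a fractional assignment is a vector
$x\in[0,1]^n$, with mean $m(x)=\sum_ix_i\mu_i$ and variance
$v(x)=\sum_ix_iV_i$. Let $\tp(x)$ be the largest $i$ with $x_i>0$, and let
$\tp(0)=0$. We call $x$ a \emph{prefix} of $z$ if $0\le x\le z$ and $x_i=z_i$
for all $i<\tp(x)$. The prefixes trace the bottom sorted path of~\cite{SRS15}.

\begin{lemma}[Exchange]\label{lem:exchange}
Let bins $A<B$ have contents $x$ and $y$. There is a prefix $x'$ of $x+y$ such
that:
\begin{enumerate}
\item[(a)] giving $x'$ to $A$ and $x+y-x'$ to $B$ does not increase the cost;
\item[(b)] $\tp(x')\le\min\{\tp(x),\tp(y)\}$;
\item[(c)] if $x'\ne x$, then $x'_i<x_i$ at the largest index where they differ.
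\end{enumerate}
\end{lemma}

Part (a) is the two-bin theorem of~\cite{SRS15}. We need it together with (b)
and (c), and also for pairs whose mean exceeds their capacity, so
Appendix~\ref{app:exchange} gives a full proof.

\section{The general case}\label{sec:general}

\subsection{Almost sorted partitions}

\begin{definition}
A partition is \emph{$N$-sorted} if its bins can be labelled \emph{free},
\emph{fine} and \emph{coarse} so that:
\begin{enumerate}
\item[(S1)] At most $N^2$ bins are free.
\item[(S2)] Every service of a fine bin $j$ has $r_i\le c_jN^{-7}$. If $j<j'$
are fine, all services of $j$ precede all services of $j'$.
\item[(S3)] A coarse bin $j$ has $m_j\le N^3c_j$, and its services have
$r_i\le Nc_j$.
\item[(S4)] If $j<j'<j''$, with $j$ coarse and $j',j''$ fine, then every service
of $j''$ has $r_i>c_jN^{-9}$.
\end{enumerate}
\end{definition}

The next theorem is the integral counterpart of the sorting theorem. It is
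proved in Appendix~\ref{app:structure}.

\begin{theorem}\label{thm:structure}
For every partition $S$ of an $N$-regular input there is an $N$-sorted partition
$T$ with
\[
 \Dev(T)\le\Dev(S)+\frac{31\,W(S)}N
 \qquad\text{and}\qquad
 \sum_{j\text{ coarse}}c_j\le N^7W(S).
\]
\end{theorem}

\subsection{The scanning algorithm}

Put $\lambda=N^{-20}$ and $u=\mmax/(Nn)$. We record a service in one of two
ways. In a free or fine bin we use the pair $(\bar\mu_i,\bar V_i)$, where
$\mu_i$ is rounded up to a multiple of $u$ and $V_i$ to a multiple of $u^2$. In
a coarse bin we use its \emph{class} $q=(\hat\mu_q,\rho_q)$, obtained by
rounding $\mu_i$ and $r_i$ up to integer powers of $1+\lambda$. Only the at most
$n$ classes that occur are considered. Let $a_q$ be $\hat\mu_q$ rounded up to a
multiple of $u$, and let $b_q$ be $\hat\mu_q\rho_q$ rounded up to a multiple of
$u^2$. A service $i$ of class $q$ satisfies
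\begin{equation}\label{eq:class}
 \mu_i\le a_q\le(1+\lambda)\mu_i+u,\qquad V_i\le b_q\le(1+3\lambda)V_i+u^2 .
\end{equation}

A \emph{window} is an interval $[t,2N^{21}t]$ with $t>0$. Let $\Lambda$ be the
largest number of classes whose $\rho_q$ lie in one window. Regularity gives
$\rho_q\le\hat\mu_q\le2N\rho_q$, so
$\Lambda=O(\lambda^{-2}\log^2N)=O(N^{41})$.

Suppose the free bins have been chosen, and renumber the others $1,\dots,k'$ in
their original order. A \emph{state} consists of:
\begin{itemize}
\item the number $i$ of services scanned, and the next bin $j\le k'+1$ to close;
\item for each free bin and for one \emph{open container}, the sum of the pairs
$(\bar\mu,\bar V)$ placed in it;
\item a \emph{ledger} of integers $\ell_q\in[-n,n]$, one per class, of which at
most $2\Lambda+1$ are nonzero;
\item a \emph{pool} $p\in[0,3n\mmax]$, which is a multiple of $u$.
\end{itemize}
Initially $j=1$ and everything else is zero. A negative ledger entry stands for
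services that have been promised but not yet scanned. A move is allowed only if
it leads to a state.

\begin{algo}
\begin{center}\underline{\textit{The scanning algorithm}}\end{center}
For every set of at most $N^2$ free bins, find a cheapest sequence of the
following moves that ends with Finish. Return the partition that
Lemma~\ref{lem:sound} builds from the cheapest sequence overall.
\begin{itemize}
\item \emph{Scan} ($i<n$). Increase $i$. Put service $i$ in a free bin, in the
open container, or in \emph{stock}. In the last case add $1$ to the ledger entry
of its class.
\item \emph{Melt} ($j\le k'$). Choose a class $q$ with $\rho_q\le\lambda c_j$.
Subtract $1$ from $\ell_q$ and add $a_q$ to $p$.
\item \emph{Close as fine} ($j\le k'$). Pay $h(m-c_j,v)$, where $(m,v)$ is the
pair of the open container. Empty the container and increase $j$.
\item \emph{Close as coarse} ($j\le k'$). Choose integers $y_q\in[0,n]$, at most
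$\Lambda$ of them nonzero, and a multiple $s\in[0,p]$ of $u$. With
$s'=s+N\lambda c_j$, pay
\[
 h\Bigl(\sum_qy_qa_q+s'-c_j,\ \sum_qy_qb_q+\lambda c_js'\Bigr).
\]
Subtract $y$ from the ledger and $s$ from $p$, and increase $j$.
\item \emph{Finish} ($i=n$, $j=k'+1$, and the container, ledger and pool are
zero). For each free bin, pay the cost of its recorded pair.
\end{itemize}
\end{algo}

Appendix~\ref{app:error} proves the following two lemmas. A sequence of moves is
\emph{complete} if it starts at the initial state and ends with Finish.

\begin{lemma}\label{lem:sound}
From a complete sequence one can construct, in polynomial time, a partition
whose cost is at most the total payment.
\end{lemma}

\begin{lemma}\label{lem:complete}
For every $N$-sorted partition $T$ there is a complete sequence, with the free
bins of $T$, that pays at most
\[
 \Dev(T)+3N^{-8}\sum_{j\text{ coarse}}c_j+3nu .
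\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $N=\lceil38/\eps^2\rceil$ and replace each $V_i$ by
$\max\{V_i,\eps^2\mu_i^2\}$. The new input is $N$-regular. By
Lemma~\ref{lem:h}, its cost function $\Dev'$ satisfies
$\Dev\le\Dev'\le\Dev+\eps Q_\eps$ on every partition. Run the scanning algorithm
on the new input.

A recorded pair and the pool take $(nN)^{O(1)}$ values. The numbers of choices
of free bins, of states and of moves are therefore $(knN)^{O(N^2+\Lambda)}$.
Every move before Finish increases $(i+j,p)$ lexicographically, so a cheapest
sequence is a shortest path in an acyclic graph. A complete sequence evaluates
$h$ exactly $k$ times. We compute each value to within $\mmax/(2Nk)$, which
takes polynomial time and changes the payment of the selected sequence by at
most $\mmax/N$. This gives the stated running time.

Now let $S$ be any partition. Since $nu=\mmax/N\le W(S)/N$,
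Theorem~\ref{thm:structure} and the two lemmas show that the output $S'$
satisfies
\[
 \Dev'(S')\le\Dev'(S)+\frac{31+3+3+1}N\,W(S)\le\Dev'(S)+\eps W(S).
\]
The comparison of $\Dev'$ with $\Dev$ finishes the proof. \qed
\end{proof}

\section{Lower bounds}

The first result shows that an algorithm must leave the sorted partitions in
order to achieve Theorem~\ref{thm:main}. The second rules out two natural
improvements of the theorem. Both are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:gap}
For every $k\ge40$ there is an input with $k$ equal bins, $c=1.01\mu$ and
$\sigma_i=\mu_i/10$ on which every sorted partition costs at least
$\OPT+k\mmax/10$.
\end{proposition}

\begin{proposition}\label{prop:hard}
Assume $\mathrm P\ne\mathrm{NP}$. Even for equal bins, $c\ge\mu$ and
$\mu_i/3\le\sigma_i\le\mu_i/2$:
\begin{enumerate}
\item[(a)] no algorithm finds a partition of cost at most $\OPT+\eps k\mmax$ in
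time polynomial in $|I|$ and $1/\eps$;
\item[(b)] no polynomial-time algorithm finds a partition whose cost is within a
constant factor of $\OPT$.
\end{enumerate}
\end{proposition}

\appendix

\section{Proof of Lemma~\ref{lem:h}}\label{app:h}

Continuity and convexity in $d$ follow from the definition, and $h\ge d^+$ is
Jensen's inequality. For $v>0$ we have
$h(d,v)=d\,\Phi(d/\sqrt v)+\sqrt v\,\phi(d/\sqrt v)$. Differentiation gives
$h_d=\Phi(d/\sqrt v)$ and the identities in (d), and hence monotonicity. The
bound in (d) holds because $\phi(t)$ and $|t|\phi(t)$ are both below $1/2$.

For (a), apply $(Y+Y')^+\le Y^++(Y')^+$ to independent normal variables. Part
(b) follows from (a), since $h(d',v')\le d'+\sqrt{v'}\,\E|Z|$. For (c), symmetry
gives $h(d,v)=d+\E(\sqrt vZ-d)^+$. As $t^4\ge4t-3\ge3(t-1)$ for $t\ge0$, we have
$(y-d)^+\le y^4/(3d^3)$ for all $y$. Finally $\E Z^4=3$. \qed

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

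Put $z=x+y$, $U=v(z)$ and $D=m(z)-c_A-c_B$. We may assume $U>0$, as otherwise
both bins are empty. Call the mean of a bin minus its capacity its
\emph{excess}. If one of the two bins has excess $d$ and variance $t\le U/2$,
their total cost is
\[
 F(d,t)=h(d,t)+h(D-d,U-t).
\]
Let $s(t)=\sqrt t+\sqrt{U-t}$ and $d^*(t)=D\sqrt t/s(t)$. We have
\[
 (d+\sqrt t\,Z)^++(D-d+\sqrt{U-t}\,Z)^+\ge(D+s(t)Z)^+,
\]
with equality when $d=d^*(t)$. Thus the convex function $F(\cdot,t)$ is
minimized at $d^*(t)$; this is the valley of~\cite{SRS15}. The minimum
$h(D,s(t)^2)$ is nondecreasing in $t\in[0,U/2]$.

Let $t_0=\min\{v(x),v(y)\}$. Let $m_0$ and $d_0$ be the mean and excess of a bin
attaining this minimum. The present cost is $F(d_0,t_0)$, and $d_0\le m_0-c_A$
because $c_A\le c_B$.

For $t\in[0,t_0]$ let $e(t)$ be the excess of $A$ when it receives the prefix of
$z$ with variance $t$. The function $e$ is continuous and
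$e(0)=-c_A<0=d^*(0)$. The mean per unit of variance, $1/r_i$, is nonincreasing
in $i$. So among all vectors between $0$ and $z$ with variance $t_0$, the prefix
has the largest mean. This gives $e(t_0)\ge m_0-c_A\ge d_0$.

If $e(t_0)\le d^*(t_0)$, convexity gives $F(e(t_0),t_0)\le F(d_0,t_0)$.
Otherwise $e(t)=d^*(t)$ for some $t\le t_0$, and
$F(e(t),t)\le F(d^*(t_0),t_0)\le F(d_0,t_0)$. In both cases we obtain a prefix
$x'$ that satisfies (a) and has $v(x')\le t_0$.

Let $w$ be $x$ or $y$. Suppose $x'\ne w$, and let $i$ be the largest index where
they differ. If $x'_i>w_i$, then $x'_i>0$, so $x'$ agrees with $z$ below $i$.
Then $x'\ge w$ and $v(x')>v(w)\ge t_0$, which is false. Hence $x'_i<w_i$. This
proves (c), and it shows that $\tp(x')\le\tp(w)$, which is (b). \qed

\section{Proof of Theorem~\ref{thm:structure}: A near-optimal partition is
almost sorted}\label{app:structure}

\subsection{Rounding a fractional assignment}

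A fractional assignment is a matrix $x_{ij}\ge0$ with $\sum_jx_{ij}=1$ for every
service $i$. Let $(m_j,v_j)$ be the mean and variance of bin $j$ under $x$. Let
$w_j$ be the largest mean of a service with $0<x_{ij}<1$, or $0$ if there is
none, and put $K_j=\max\{|m_j-c_j|,\sqrt{v_j}\}$.

\begin{lemma}\label{lem:round}
There is a random partition that puts $i$ in bin $j$ only if $x_{ij}>0$, and in
which the expected cost of each bin $j$ exceeds its cost under $x$ by at most
$6w_j$. If $K_j\ge8w_j>0$, the increase is at most $10w_j^2/K_j$.
\end{lemma}

\begin{proof}
Suppose $F>0$ entries are fractional, and call a bin \emph{crowded} if it has at
least five of them. We look for a direction, supported on the fractional
entries, that preserves the sum of every row and the mean and variance of every
crowded bin. A row with a fractional entry has at least two, so these are at
most $F/2+2F/5<F$ homogeneous linear conditions. Hence a nonzero direction
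exists. Move forwards or backwards along it until another entry reaches $0$ or
$1$, with probabilities that make the expected displacement zero. Repeat until
all entries are integral.

Integral entries never change, and the expectation of the final matrix is $x$.
The mean and variance of a bin stay fixed during every step at whose start it is
crowded. Afterwards at most four of its entries change. Since $V_i\le\mu_i^2$,
the total changes $\xi$ of $m_j$ and $\zeta$ of $v_j$ satisfy
\[
 \E\xi=0,\qquad|\xi|\le4w_j,\qquad|\zeta|\le4w_j^2 .
\]
Monotonicity and Lemma~\ref{lem:h}(b) give the bound $6w_j$.

Suppose $K_j\ge8w_j>0$, so that $v_j>0$, and write $d=m_j-c_j$. Every point
$(d',v')$ with $|d'-d|\le4w_j$, $|v'-v_j|\le4w_j^2$ and $v'>0$ has
$\max\{|d'|,\sqrt{v'}\}\ge K_j/2$. At such points $h_{dd}=2h_v\le1/K_j$ by
Lemma~\ref{lem:h}(d). Changing first the mean and then the variance gives
\[
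 h(d+\xi,v_j+\zeta)\le h(d,v_j)+h_d(d,v_j)\,\xi+\frac{\xi^2+|\zeta|}{2K_j}.
\]
Take expectations. \qed
\end{proof}

\subsection{Sorting the fine bins}

Write $W=W(S)$. If $k\le N^2$, label all bins free and take $T=S$. Otherwise
label as free the $N^2$ bins with the largest values of $\max_{i\in S_j}\mu_i$,
and set them aside with their services. Every remaining service satisfies
\begin{equation}\label{eq:top}
 r_i\le\mu_i\le W/N^2 .
\end{equation}

Consider fractional assignments of the remaining services to the remaining bins.
Write $\tp(j)$ for the top index of the content of bin $j$, and
$R_j=r_{\tp(j)}$. Call an assignment \emph{admissible} if:
\begin{enumerate}
\item[(A1)] its cost is at most the cost of these bins under $S$;
\item[(A2)] $\sum_jR_j\le W$;
\item[(A3)] for each bin $j$, either $R_j\le c_jN^{-7}$, or $x_{ij}\in\{0,1\}$
for every service with $r_i>c_jN^{-9}$.
\end{enumerate}
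The assignment given by $S$ is admissible. The cost is continuous in $x$ and
each $R_j$ is lower semicontinuous, so the admissible set is compact. List the
entries bin by bin in increasing order of $j$, and within a bin in decreasing
order of $i$. Let $x$ be the lexicographically smallest admissible assignment.
From now on $\tp(j)$ and $R_j$ refer to $x$. Label bin $j$ fine if
$R_j\le c_jN^{-7}$, and coarse otherwise. By (A2), the coarse bins have total
capacity at most $N^7W$.

Apply Lemma~\ref{lem:exchange} to bins $A<B$. Part (a) preserves (A1). Condition
(A2) is preserved because the new top of $A$ is at most the smaller of the two
old tops, and the new top of $B$ is at most the larger. By part (c), any actual
change makes the assignment lexicographically smaller. Therefore \emph{an
exchange that preserves (A3) changes nothing}.

\begin{lemma}\label{lem:order}
Let $A<B$, with $B$ fine.
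\begin{enumerate}
\item[(a)] If $A$ is fine, then $x_{iB}>0$ implies $i\ge\tp(A)$.
\item[(b)] If $A$ is coarse, then $R_B>c_AN^{-9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After the exchange, the ratios in $A$ are at most $R_A\le c_AN^{-7}$. Those
in $B$ are at most $\max\{R_A,R_B\}\le c_BN^{-7}$. So (A3) is preserved, and the
content of $A$ is already a prefix of the joint content.

(b) Suppose $R_B\le c_AN^{-9}$. After the exchange all ratios in $A$ are at most
$c_AN^{-9}$. So $A$ satisfies (A3), and its content has changed. Consider a
service with $r_i>c_BN^{-9}\ge c_AN^{-9}$. Before the exchange it had $x_{iB}=0$
and, since $A$ was coarse, $x_{iA}\in\{0,1\}$. Afterwards it is absent from $A$,
so its entry in $B$ is $0$ or $1$. Thus $B$ also satisfies (A3), a
contradiction. \qed
\end{proof}

\subsection{The cost of rounding}

We apply Lemma~\ref{lem:round} to $x$ and bound the expected loss of each bin.
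Bins with $w_j=0$ lose nothing, so consider the others.

A coarse bin has $w_j\le N\cdot c_jN^{-9}<R_j/N$, by (A3) and regularity. It
loses at most $6R_j/N$.

A fine bin has $w_j\le NR_j$. If $K_j\ge N^3R_j$, then $K_j\ge8w_j$ and the bin
loses at most $10R_j/N$.

Call the remaining fine bins \emph{critical}. A critical bin has
\[
 v_j<N^6R_j^2,\qquad m_j>c_j-N^3R_j\ge(N^7-N^3)R_j\ge2N^6R_j .
\]
So $v_j/m_j<R_j/2$, and the bin holds part of a service with $r_i<R_j/2$. By
Lemma~\ref{lem:order}(a), every earlier fine bin $A$ has $R_A<R_j/2$. Together
with \eqref{eq:top}, this shows that the $R_j$ of the critical bins sum to at
most $2W/N^2$. Each of these bins loses at most $6NR_j$, so together they lose
at most $12W/N$.

By (A2) the total expected loss is at most $22W/N$. Fix an outcome whose loss is
no larger. It uses only pairs $(i,j)$ with $x_{ij}>0$, so (S2) follows from
Lemma~\ref{lem:order}(a). For (S4), the two parts of that lemma show that a
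service of $j''$ has $r_i\ge R_{j'}>c_jN^{-9}$.

\subsection{Trimming the coarse bins}

To obtain (S3) we move services from coarse bins to one fixed free bin. This
does not affect (S1), (S2) or (S4). By Lemma~\ref{lem:h}(a), adding a set of
mean $m$ and variance $v$ to the free bin costs at most $h(m,v)$. Let $j$ be
coarse, and let $(m_j,v_j)$ now denote its mean and variance after rounding.

If $R_j>Nc_j$, move all its services. The loss is at most
\[
 h(m_j,v_j)-h(m_j-c_j,v_j)\le c_j<R_j/N .
\]

If $R_j\le Nc_j$ and $m_j\le N^3c_j$, the bin already satisfies (S3).

Finally suppose $R_j\le Nc_j$ and $m_j>N^3c_j\ge3N^2c_j$. Every service of the
bin has mean at most $N^2c_j$. We can therefore keep a subset of mean
$m'\in[N^2c_j,2N^2c_j]$ and move the rest, whose mean is $m''\ge N^2c_j$. The
variances of the two parts satisfy $v'\le R_jm'$ and $v''\le R_jm''$. Since
$m'-c_j\ge m'/2$, Lemma~\ref{lem:h}(c) gives
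\[
 h(m'-c_j,v')+h(m'',v'')\le m_j-c_j+\frac{8R_j^2}{m'}+\frac{R_j^2}{m''}
 \le h(m_j-c_j,v_j)+\frac{9R_j}N .
\]

Trimming thus loses at most $9W/N$ in total. The resulting partition $T$ is
$N$-sorted, and $\Dev(T)\le\Dev(S)+31W/N$. \qed

\section{Bounding the error of the scanning algorithm}\label{app:error}

\subsection{Proof of Lemma~\ref{lem:sound}}

Give each free bin the services put in it. Give each bin closed as fine the
services that were then in the open container. These bins cost no more than was
paid, because we rounded upwards.

The final ledger is zero. So for each class $q$, the number of stock services
equals the number of its melts plus the sum of the $y_q$ over all coarse
closings. Give each coarse bin its $y_q$ services of class $q$, and match the
other stock services of the class with its melts.

Lay the melts along $[0,\infty)$, in the order in which they occurred, as
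consecutive intervals of lengths $a_q$, closed on the left and open on the
right. Lay out the withdrawals $s$ in the same way. The two total lengths agree
because the final pool is zero. Give the service matched with a melt to the bin
whose withdrawal interval contains the left endpoint of that melt.

The pool was never negative, so a melt given to bin $j$ occurred before $j$
closed. As capacities are nondecreasing, its service has $r_i\le\lambda c_j$,
and hence $\mu_i\le N\lambda c_j$. All melts given to $j$, except possibly the
last, lie inside its interval of length $s$. Their services therefore have total
mean at most $s+N\lambda c_j=s'$ and total variance at most $\lambda c_js'$. By
\eqref{eq:class} and monotonicity, the bin costs no more than was paid. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

\paragraph{The sequence.}
Put $t_0=0$. For $j=1,\dots,k'$ let $t_j$ be the larger of $t_{j-1}$ and
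\begin{itemize}
\item the largest index in $T_j$ (or $0$ if $T_j$ is empty), when $j$ is fine;
\item the number of services with $r_i\le c_jN^{-9}$, when $j$ is coarse.
\end{itemize}
By induction $r_{t_j}\le c_j$. In \emph{phase} $j$ we scan up to index $t_j$ and
then close bin $j$ according to its label. After the last phase we scan the
remaining services and finish. Services of free bins go to their own bins, those
of fine bins to the open container, and those of coarse bins to stock.

If $j'<j''$ are fine, (S2) and (S4) show that all indices in $T_{j''}$ lie in
$(t_{j'},t_{j''}]$. So whenever a fine bin closes, the container holds exactly
its services, and the container is empty at the end.

Call a service of a coarse bin $A$ \emph{small} if its class has
$\rho_q\le\lambda c_A$, and \emph{large} otherwise. We perform one melt for each
small service, as soon as it has been scanned and the current bin $j$ satisfies
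$\rho_q\le\lambda c_j$. A small service of $A$ has $r_i\le c_AN^{-9}$ and hence
index at most $t_A$. It is therefore melted before $A$ closes. When closing $A$,
we let $y_q$ count its large services of class $q$, and let $s$ be the sum of
the $a_q$ over its small services. Thus $s\le p$, the pool never exceeds
$3n\mmax$, and the pool and ledger end at zero. By (S3) the large services of
$A$ have $\lambda c_A<\rho_q\le2Nc_A$. This range lies in a window, so at most
$\Lambda$ of the $y_q$ are nonzero.

\paragraph{The ledger stays sparse.}
Say that a small service is \emph{debited} when it is melted, and a large
service when its bin closes. Each stock service adds $1$ to the ledger when
scanned and subtracts $1$ when debited. So $|\ell_q|\le n$, and $\ell_q\ne0$
only if exactly one of these two events has happened to some service of class
$q$.

Consider first the services that are scanned but not debited. Take a moment in
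phase $j$ at which no melt is due. Each such service is either large for a bin
$A\ge j$, or small and not yet eligible for melting. In both cases
$\rho_q>\lambda c_j$, and also $\rho_q\le2r_{t_j}\le2c_j$. So these services
occupy at most $\Lambda$ classes. Between two such moments at most one service
is scanned, so they always occupy at most $\Lambda+1$ classes. After the last
phase there are none.

Now suppose $i$ services have been scanned, and service $i'>i$ is already
debited. It is a large service of a closed coarse bin $A$. Since $i\ge t_A$, we
have $r_{i+1}>c_AN^{-9}$, and hence
\[
 r_{i+1}\le r_{i'}\le Nc_A<N^{10}r_{i+1}.
\]
The classes of all such services lie in one window. Altogether at most
$2\Lambda+1$ ledger entries are nonzero, so every move is allowed.

\paragraph{The payment.}
Let $n_j$ be the number of services that $T$ puts in bin $j$. By
Lemma~\ref{lem:h}(b), a free or fine bin is overcharged by at most
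$n_ju+\sqrt{n_j}\,u\le2n_ju$.

A coarse bin has $m_j\le N^3c_j$ and $v_j\le Nc_jm_j\le N^4c_j^2$, by (S3). By
\eqref{eq:class}, the charged mean $\sum_qy_qa_q+s'$ exceeds $m_j$ by at most
\[
 \lambda m_j+n_ju+N\lambda c_j\le N^{-8}c_j+n_ju .
\]
In particular $s'\le2N^3c_j+n_ju$. The charged variance exceeds $v_j$ by at most
\begin{align*}
 3\lambda v_j+n_ju^2+\lambda c_js'
 &\le\lambda(3N^4+2N^3)c_j^2+n_ju^2+\lambda c_jn_ju\\
 &\le4\lambda N^4c_j^2+2n_j^2u^2\ \le\ (2N^{-8}c_j+2n_ju)^2 .
\end{align*}
Here we used $\lambda c_jn_ju\le(\lambda^2c_j^2+n_j^2u^2)/2$ and $N\ge3$. By
Lemma~\ref{lem:h}(b) the bin is overcharged by at most $3N^{-8}c_j+3n_ju$.
Summing over all bins proves the lemma. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:gap}}

Take $k$ bins of capacity $3.03$, $k$ services of mean $1$ and $k$ services of
mean $2$, all with $\sigma_i=\mu_i/10$. Putting one service of each kind in
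every bin shows that $\OPT\le k\,h(0,0.05)<0.09k$.

The services of mean $1$ come first in VMR order, so in a sorted partition at
most one bin holds both kinds. Suppose $k_1$ bins hold no service of mean $2$.
Their means sum to at most $k$. All other bins, with at most one exception, have
an even mean. Hence
\[
 \sum_j|m_j-3|\ge(3k_1-k)^++k-k_1-1\ge\frac{2k}3-1 .
\]
As $\sum_j(m_j-3)=0$, we get $\sum_j(m_j-3)^+\ge k/3-1/2$. The partition
therefore costs at least $k/3-1/2-0.03k$. For $k\ge40$ this exceeds $\OPT$ by at
least $k/5=k\mmax/10$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

In \textsc{3-Partition} we are given an integer $M$ and $3k$ integers in
$(M/4,M/2)$ with sum $kM$. We ask whether they can be divided into $k$ sets of
sum $M$. The problem is NP-complete even when $M$ is polynomially
bounded~\cite{GJ79}.

Let the $\mu_i$ be the given integers divided by $M$, and let $V_i=\mu_i/16$.
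Then $1/8<\sigma_i^2/\mu_i^2<1/4$. Take $k$ bins of capacity $C\ge1$. A bin of
mean $m$ costs $H(m)=h(m-C,m/16)$, which is nondecreasing in $m$. The bin means
are multiples of $1/M$ with average $1$. The answer is yes exactly when some
partition is \emph{balanced}, that is, has all means equal to $1$. A balanced
partition costs $kH(1)$.

(a) Take $C=1$. Write $f=h_{dd}$, so that $f_d=-(d/v)f$ and
$f_{dd}=(d^2/v^2-1/v)f$. Using $h_v=f/2$, we obtain for $m>0$
\[
 H''(m)=f+\frac{f_d}{16}+\frac{f_{dd}}{4\cdot16^2}
 =f\cdot\frac{(m+1)^2-m/16}{4m^2}>0,
\]
where $f$ and its derivatives are evaluated at $(m-1,m/16)$. So $H$ is convex on
$[0,\infty)$, and $H''\ge\kappa$ on $[1/2,3/2]$ for an absolute rational
constant $\kappa\in(0,1)$. It follows that $H(m)-H(1)-H'(1)(m-1)$ is always
nonnegative, and is at least $\kappa/(2M^2)$ when $|m-1|\ge1/M$. Summing over
the bins, an unbalanced partition costs at least $kH(1)+\kappa/(2M^2)$. Since
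$\mmax<1$, an algorithm as in (a), run with $\eps=\kappa/(2kM^2)$, would return
a balanced partition whenever one exists.

(b) Let the approximation factor be a positive integer $\beta$, and take
$C=3M\beta k$. Write $H(m)=\frac14\sqrt m\,g(\Delta(m))$, where
\[
 \Delta(m)=\frac{4(C-m)}{\sqrt m},\qquad
 g(\Delta)=\int_0^\infty t\,\phi(\Delta+t)\,dt .
\]
Comparing integrands gives $g(\Delta+\delta)\le e^{-\delta\Delta}g(\Delta)$ for
$\Delta,\delta\ge0$. Let $m^+=1+1/M$. Since $C\ge4$, we have
$\Delta(m^+)\ge C$, and
\[
 \Delta(1)-\Delta(m^+)\ge(\sqrt{m^+}-1)\,\Delta(m^+)\ge\frac C{3M}.
\]
Hence $H(1)\le e^{-C^2/(3M)}H(m^+)<H(m^+)/(\beta k)$. An unbalanced partition
has a bin of mean at least $m^+$, so it costs more than $\beta kH(1)$. A
$\beta$-approximation would therefore return a balanced partition whenever one
exists. \qed

\end{document}
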